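# A HYBRID SMOOTHING NEWTON METHOD FOR NONLINEAR COMPLEMENTARITY PROBLEMS: WITH COMPACTLY SUPPORTED SMOOTHING, THE GLOBAL ASSUMPTIONS GIVE SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing Newton methods for the nonlinear complementarity problem converge globally if a level set of the natural residual is bounded and the smoothed Jacobians are nonsingular on it. Proofs of fast convergence add a regularity condition or an error bound at the solution. We show that nothing has to be added when the smoothing density has bounded support. For a continuously differentiable mapping, a smoothing Newton method with a Gauss–Newton trial step then converges Q-superlinearly under the two global assumptions alone. The rate is Q-quadratic if the Jacobian is Lipschitzian at the limit. The same hypotheses give a finite solution set and an explicit error estimate, whose exponent is sharp when the inverses of the smoothed Jacobians obey a power bound. If the density has unbounded support, the two assumptions do not guarantee superlinear convergence for any deterministic method with a bounded number of evaluations per iteration.

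*Key words:* Nonlinear complementarity problem, Smoothing Newton method, Degenerate solution, Superlinear convergence, Error bound.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the nonlinear complementarity problem NCP$(F)$ asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Its solution set $S$ is the zero set of the natural residual $H(x)=\min\{x,F(x)\}$, where the minimum is taken componentwise. Smoothing Newton methods work with differentiable approximations $H_\mu$ of $H$, usually obtained by averaging against a probability density [3].

Ma, Nie and Liang [1] studied such a method for a piecewise cubic approximation, which comes from the triangular density. Their main result [1, Theorem 4.5] asserts superlinear convergence under three hypotheses:

(a) a level set of $\|H\|$ is bounded;

(b) the Jacobians $\nabla H_\mu$ are nonsingular on this set;

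(c) at an accumulation point $x^*$, every matrix in the generalized Jacobian $\partial_CH(x^*)$ is nonsingular.

Hypotheses of this form go back to Chen, Qi and Sun [2], and conditions like (c) also appear in [4, 5].

Much work has gone into replacing (c) by an error bound. Tseng [6] did so for smoothing methods, and Dan, Yamashita and Fukushima [7] for monotone problems. Fischer, Herrich, Izmailov and Solodov [8] use a piecewise error bound, and Lee and Wright [9] a Hölderian one. The work closest to ours is that of Izmailov and Solodov [10] and of Daryina, Izmailov and Solodov [11]. Their active-set methods require a rank condition, called weak regularity, together with an error bound. The latter serves to identify the active indices by the technique of Facchinei, Fischer and Kanzow [12].

In this paper we remove (c) and put no other hypothesis in its place. We add a trial step to the smoothing Newton iteration and prove the following.

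1. If the density has bounded support, as in [1], then (a) and (b) imply that the new algorithm stops at a solution or converges to one Q-superlinearly. The rate is Q-quadratic if $\nabla F$ is Lipschitzian there (Theorem 4.4).
2. For an arbitrary density, the same holds under (a) and (b) if the solutions are weakly regular (Theorem 4.3). One nonsingular matrix in $\partial_CH(x^*)$ is enough for weak regularity of $x^*$. Thus the error bound of [10, 11] is not needed.
3. For bounded support, (a) and (b) imply that $S$ is finite and give an explicit estimate of $\mathrm{dist}(x,S)$ (Theorem 4.6). If $\|\nabla H_\mu^{-1}\|=O(\mu^{-p})$ on the level set, this is a Hölderian error bound with the sharp exponent $1/(1+p+\cdots+p^n)$.
4. For deterministic methods with a bounded number of evaluations per iteration, result 1 fails for every density of unbounded support. In result 2, weak regularity cannot be replaced by a weaker condition on the Jacobian and the active indices (Theorem 5.5).

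Result 1 covers problems that violate any error bound prescribed in advance (Example 5.2), so it does not follow from the results above. Those results, in turn, cover problems with nonisolated solutions that result 1 excludes. Some change to the algorithm of [1] is necessary: Example 5.1 shows that, with its printed parameter rule, it can converge only linearly even under (a)–(c).

We use the following notation. Norms are Euclidean or spectral, $e_i$ is the $i$th unit vector, and $u_+=\max\{u,0\}$. Subscripts on vectors denote components and superscripts count iterations. The Jacobian of $F$ is $\nabla F$. The set $\partial_CH(x)$ consists of the matrices whose $i$th row lies in Clarke's generalized gradient of the component $h_i$ of $H$, for every $i$. We call $\nabla F$ Lipschitzian at $x^*$ if $\|\nabla F(x)-\nabla F(x^*)\|=O(\|x-x^*\|)$.

Section 2 collects the facts about smoothing that we need. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 contains the examples and the lower bounds.

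## 2. Preliminaries

Put $s(x)=x-F(x)$, so that $h_i(x)=x_i-s_i(x)_+$. Let $\rho$ be a probability density on $R$ with a finite absolute first moment, and set

$$c=\sqrt n\int|t|\rho(t)\,dt,\qquad \Phi(u)=\int_{-\infty}^u\rho(t)\,dt,\qquad \psi(u)=u_+-\int(u-t)_+\rho(t)\,dt.$$

For $\mu>0$, the Chen–Mangasarian approximation $H_\mu$ has the components

$$h_i(x,\mu)=x_i-\int\big(s_i(x)-\mu t\big)_+\rho(t)\,dt=h_i(x)+\mu\,\psi\big(s_i(x)/\mu\big). \tag{2.1}$$

Whenever $\rho$ has bounded support, we rescale $\mu$ so that the support lies in $[-1,1]$.

The triangular density $\rho(t)=(1-|t|)_+$ gives $\psi(u)=-(1-|u|)_+^3/6$, which is the function of [1]. (The two middle cases of [1, (2.4)] are interchanged in print. We follow the derivative formula [1, (2.7)].)

**Lemma 2.1.** *Let $x\in R^n$ and $\mu>0$.*

(i) *$\|H_\mu(x)-H(x)\|\le c\mu$.*

(ii) *The Jacobian $\nabla H_\mu(x)$ is continuous in $(x,\mu)$, and its rows are given by*

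$$\nabla h_i(x,\mu)=a_ie_i+b_i\nabla F_i(x),\qquad b_i=\Phi\big(s_i(x)/\mu\big),\quad a_i=1-b_i. \tag{2.2}$$

(iii) *The function $\psi$ is Lipschitzian with constant $1$. If $\rho$ has bounded support, then $\psi$ is constant on $(-\infty,-1]$ and on $[1,\infty)$.*

*Proof.* Part (i) follows from $|u_+-(u-t)_+|\le|t|$. The function $u\mapsto\int(u-t)_+\rho(t)\,dt$ has the continuous derivative $\Phi$, which gives (ii). It also gives $\psi'(u)=-\Phi(u)$ for $u<0$ and $\psi'(u)=1-\Phi(u)$ for $u>0$, and (iii) follows. □

For a tolerance $\nu\ge0$, define

$$I(x,\nu)=\{i:s_i(x)\le\nu\},\qquad J(x,\nu)=\{i:s_i(x)\ge-\nu\}.$$

Let $G_\nu(x)$ be the vector with the entries $x_i$, $i\in I(x,\nu)$, and $F_i(x)$, $i\in J(x,\nu)$. Let $W_\nu(x)$ be the matrix with the corresponding rows $e_i^T$ and $\nabla F_i(x)^T$. An index with $|s_i(x)|\le\nu$ thus contributes two entries. Every $h_i(x)$ occurs among the entries, so

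$$\|H(x)\|\le\|G_\nu(x)\|. \tag{2.3}$$

At a solution $x^*$ we write

$$I^*=I(x^*,0)=\{i:x_i^*=0\},\qquad J^*=J(x^*,0)=\{i:F_i(x^*)=0\}.$$

We denote by $m(x^*)$ the smallest nonzero value of $|s_i(x^*)|$, with $m(x^*)=\infty$ if $s(x^*)=0$. The following condition is that of [10, 11].

**Definition 2.2.** *A solution $x^*$ is weakly regular if $W_0(x^*)$ has rank $n$.*

**Lemma 2.3.** *A solution $x^*$ is weakly regular in each of the following cases:*

(i) *some matrix in $\partial_CH(x^*)$ is nonsingular;*

(ii) *$\rho$ has bounded support, and $\nabla H_\mu(x^*)$ is nonsingular for some $\mu\in(0,m(x^*))$.*

*Proof.* Consider a matrix $V$ whose $i$th row is $e_i^T$ for $i\in I^*\setminus J^*$, is $\nabla F_i(x^*)^T$ for $i\in J^*\setminus I^*$, and is a convex combination of the two for $i\in I^*\cap J^*$. Then $W_0(x^*)v=0$ implies $Vv=0$. So it suffices that one such matrix be nonsingular.

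Every element of $\partial_CH(x^*)$ has this form. In case (ii), so does $\nabla H_\mu(x^*)$: in (2.2) we have $b_i=1$ if $s_i(x^*)>0$ and $b_i=0$ if $s_i(x^*)<0$. □

## 3. Algorithm

The algorithm has two parameters with different roles. The smoothing parameter $\mu$ stays proportional to the residual and governs damped Newton steps. These steps produce checkpoints $y^l$. The tolerance $\nu$ governs trial steps that start from a checkpoint. It is not tied to the residual, and it stays fixed as long as the trial steps succeed.

**Algorithm 3.1.** *(Hybrid Smoothing Newton Method)*

(S.0) Take $\sigma>0$ and a point $x^0$ with $r_0:=\|H(x^0)\|>0$. Put $y^0:=x^0$, $\mu_0:=r_0/(8c)$, $\nu_0:=1$ and $k:=l:=0$.

(S.1) Stop if $H(x^k)=0$.

(S.2) Let $d^k$ be the minimizer of least norm of $\|G_{\nu_l}(x^k)+W_{\nu_l}(x^k)d\|$. If

$$\|G_{\nu_l}(x^k+d^k)\|+\sigma\|d^k\|^2\le\tfrac12\|G_{\nu_l}(x^k)\|, \tag{3.1}$$

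put $x^{k+1}:=x^k+d^k$ and go to (S.5).

(S.3) Solve $\nabla H_{\mu_l}(y^l)w^l=-H(y^l)$. Let $t_l$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\|H_{\mu_l}(y^l+tw^l)\|\le(1-t/2)\|H_{\mu_l}(y^l)\|-\sigma\|tw^l\|^2. \tag{3.2}$$

Put $x^{k+1}:=y^{l+1}:=y^l+t_lw^l$.

(S.4) Let $i\in\{0,\dots,n\}$ be the remainder of $l+1$ modulo $n+1$. Put

$$\mu_{l+1}:=\begin{cases}\mu_l,&\text{if }\|H(y^{l+1})\|\ge4c\mu_l,\\ \|H(y^{l+1})\|/(8c),&\text{otherwise,}\end{cases}$$

$$\nu_{l+1}:=\begin{cases}\frac12|s_i(y^{l+1})|,&\text{if } i\ge1\text{ and }s_i(y^{l+1})\ne0,\\ 1,&\text{otherwise.}\end{cases}$$

Increase $l$ by one.

(S.5) Increase $k$ by one and return to (S.1).

**Remark 3.2.** An iteration needs one new Jacobian of $F$, one linear least squares problem and at most one square linear system. On the left of (3.1), the index sets are those of the new point $x^k+d^k$. Each change of $\mu_l$ reduces it by more than half.

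**Remark 3.3.** The direction in (S.3) is that of [1, 2], and the quadratic terms in the tests follow Li and Fukushima [13]. Returning to a checkpoint is the watchdog technique [14]. Once the index sets are correct, (S.2) is essentially the active-set step of [11].

The difference from [11] lies in the tolerance. There it is a function of $\|H(x^k)\|$, and an error bound is needed to keep it larger than the distance to the solution. We shall see that if (3.1) holds forever with a fixed positive tolerance, then the index sets become correct automatically.

## 4. Convergence Analysis

We work under the following assumption. For the triangular density it is implied by Assumption A of [1].

**Assumption A.**

(i) The set $\Omega=\{x:\|H(x)\|\le2r_0\}$ is bounded.

(ii) The matrix $\nabla H_\mu(x)$ is nonsingular whenever $x\in\Omega$ and $0<\mu\le\mu_0$.

The set $\Omega$ is then compact and contains $S$. By Lemma 2.1(ii), we can fix a nonincreasing function $\kappa:(0,\mu_0]\to(0,\infty)$ with

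$$\|\nabla H_\mu(x)^{-1}\|\le\kappa(\mu)\qquad\text{for all }x\in\Omega. \tag{4.1}$$

We assume nothing about the growth of $\kappa(\mu)$ as $\mu\to0$.

**Lemma 4.1.** *Under Assumption A, Algorithm 3.1 is well defined and its checkpoints lie in $\Omega$. If (S.3) is executed infinitely often, then $H(y^l)\to0$ and $y^{l+1}-y^l\to0$.*

*Proof.* We show by induction that every checkpoint that is not a solution satisfies

$$\|H(y^l)\|\ge4c\mu_l,\qquad\|H_{\mu_l}(y^l)\|\le9c\mu_l. \tag{4.2}$$

If $l=0$, or if the smoothing parameter has just changed, then $\|H(y^l)\|=8c\mu_l$ and (4.2) follows from Lemma 2.1(i). Otherwise the first inequality comes from (S.4), and the second from (3.2) and the induction hypothesis.

We must check that (4.2) allows (S.3) to be carried out. Drop the index $l$. By (4.2), $\|H(y)\|\le10c\mu\le\frac54r_0$. Hence $y\in\Omega$, the direction $w$ exists, and $\|w\|\le2r_0\kappa(\mu)$. For fixed $\mu$, uniform continuity of $\nabla H_\mu$ on bounded sets gives

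$$H_\mu(y+tw)=(1-t)H_\mu(y)+t\big(H_\mu(y)-H(y)\big)+o(t),$$

uniformly in $y\in\Omega$. Since $\|H_\mu(y)\|\ge3c\mu$, it follows that

$$\|H_\mu(y+tw)\|\le(1-t/2)\|H_\mu(y)\|-\tfrac12tc\mu+o(t).$$

So (3.2) holds for all $t\in(0,\bar t]$, where $\bar t\in(0,1]$ depends on $\mu$ but not on $y$. In particular $t_l\ge\bar t/2$. This completes the induction.

Now let (S.3) be executed infinitely often. If $\mu_l$ were eventually equal to a constant $\mu$, the step sizes would be bounded away from zero. Then (3.2) would give $H_\mu(y^l)\to0$, contradicting $\|H_\mu(y^l)\|\ge3c\mu$. Therefore $\mu_l\to0$. The assertions follow from $\|H(y^l)\|\le10c\mu_l$ and from $\sigma\|y^{l+1}-y^l\|^2\le9c\mu_l$, which is a consequence of (3.2) and (4.2). □

For a solution $x^*$, put $G^*(x)=(x_{I^*},F_{J^*}(x))$ and let $W^*(x)$ be its Jacobian. Define

$$T(x)=x-W^*(x)^\dagger G^*(x),$$

where $\dagger$ denotes the Moore–Penrose inverse. The next lemma is the usual Gauss–Newton estimate.

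**Lemma 4.2.** *Let $x^*$ be a weakly regular solution. There is a constant $C$ such that, for all $x$ near $x^*$,*

$$\|T(x)-x^*\|\le C\,\|F(x)-F(x^*)-\nabla F(x)(x-x^*)\|\le\tfrac12\|x-x^*\| \tag{4.3}$$

*and*

$$\|G^*(T(x))\|+\sigma\|T(x)-x\|^2\le\tfrac12\|G^*(x)\|. \tag{4.4}$$

*Proof.* Near $x^*$, the matrix $W^*(x)$ has rank $n$ and $W^*(x)^\dagger$ is a bounded left inverse. Hence

$$T(x)-x^*=W^*(x)^\dagger\big(W^*(x)(x-x^*)-G^*(x)\big).$$

The entries of the last factor that belong to $I^*$ vanish. The others are, up to sign, entries of $F(x)-F(x^*)-\nabla F(x)(x-x^*)$, which is $o(\|x-x^*\|)$. This proves (4.3), and it shows that the left side of (4.4) is $o(\|x-x^*\|)$. Since $W^*(x^*)$ has rank $n$, the right side of (4.4) is at least a positive multiple of $\|x-x^*\|$ near $x^*$. □

**Theorem 4.3.** *Let Assumption A hold, with an arbitrary density $\rho$, and suppose that Algorithm 3.1 does not stop.*

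(i) *If (S.3) is executed infinitely often, then every accumulation point of the bounded sequence $\{y^l\}$ is a solution that is not weakly regular.*

(ii) *Otherwise $\{x^k\}$ converges to a solution $x^*$. If $x^*$ is weakly regular, then $x^{k+1}=T(x^k)$ for all large $k$ and the convergence is Q-superlinear. It is Q-quadratic if, in addition, $\nabla F$ is Lipschitzian at $x^*$.*

*Proof.* (i) Let $x^*$ be an accumulation point of $\{y^l\}$. It is a solution by Lemma 4.1. Suppose that it is weakly regular.

If $s(x^*)\ne0$, choose $i^*$ with $|s_{i^*}(x^*)|=m(x^*)$ and put $\bar\nu=m(x^*)/2$. If $s(x^*)=0$, put $i^*=0$ and $\bar\nu=1$. In both cases $m(x^*)\ge2\bar\nu$.

Take a ball $U$ centered at $x^*$ on which Lemma 4.2 applies and $|s_i(x)-s_i(x^*)|<\bar\nu/2$ for all $i$. Then

$$I(x,\nu)=I^*,\quad J(x,\nu)=J^*\qquad\text{for }x\in U,\ \ \tfrac12\bar\nu\le\nu\le\tfrac32\bar\nu. \tag{4.5}$$

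Since $y^{l+1}-y^l\to0$, we may shift each index of a subsequence converging to $x^*$ by at most $n$ without changing the limit. So $y^l\to x^*$ along a subsequence with $l\equiv i^*\pmod{n+1}$. By (S.4), $\nu_l\to\bar\nu$ along this subsequence. Hence there is an $l$ with $y^l\in U$ and $\frac12\bar\nu\le\nu_l\le\frac32\bar\nu$.

Consider the iterations that start from this checkpoint. Whenever $x^k\in U$, (4.5) gives $x^k+d^k=T(x^k)$. This point lies in $U$ by (4.3), and it passes the test (3.1) by (4.4) and (4.5). So (S.3) is never executed again, which is a contradiction.

(ii) From some iteration on, (3.1) holds with a fixed tolerance $\nu>0$. Thus $\|G_\nu(x^k)\|$ and $\|d^k\|$ are bounded by geometric sequences that tend to zero. Consequently $\{x^k\}$ has a limit $x^*$, and $H(x^*)=0$ by (2.3).

If $i\in I^*$, then $s_i(x^*)\le0<\nu$, so $i\in I(x^k,\nu)$ for large $k$. If $i\notin I^*$, then $x_i^k\to x_i^*>0$. Since $\|G_\nu(x^k)\|\to0$, this forces $i\notin I(x^k,\nu)$ for large $k$. Hence $I(x^k,\nu)=I^*$ eventually. The same argument with $F_i$ in place of $x_i$ gives $J(x^k,\nu)=J^*$.

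It follows that $x^{k+1}=T(x^k)$ for large $k$. If $x^*$ is weakly regular, (4.3) applies. Its middle term is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ when $\nabla F$ is Lipschitzian at $x^*$. □

We can now prove the main result.

**Theorem 4.4.** *Let $F$ be continuously differentiable, let $\rho$ have bounded support, and let Assumption A hold. Then Algorithm 3.1 executes (S.3) only finitely often. It either stops at a solution of NCP$(F)$ or generates a sequence that converges Q-superlinearly to a solution $x^*$. The convergence is Q-quadratic if $\nabla F$ is Lipschitzian at $x^*$. If $F$ is affine, the algorithm stops after finitely many iterations.*

*Proof.* Every solution lies in $\Omega$. By Assumption A(ii) and Lemma 2.3(ii), every solution is therefore weakly regular. This excludes case (i) of Theorem 4.3, and case (ii) gives the rates. If $F$ is affine and the algorithm did not stop, (4.3) would give $x^{k+1}=x^*$ for large $k$, a contradiction. □

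We next show what Assumption A implies about the solution set. Put

$$\Omega_0=\{x:\|H(x)\|<\tfrac32r_0\},\qquad B=\{z\in R^n:\|z\|<\tfrac74r_0\}.$$

Since $c\mu_0=r_0/8$, we have $\Omega_0\subset H_\mu^{-1}(B)\subset\Omega$ for $0<\mu\le\mu_0$.

**Lemma 4.5.** *Let Assumption A hold and let $0<\mu\le\mu_0$. Then $H_\mu$ maps each connected component $U$ of $H_\mu^{-1}(B)$ diffeomorphically onto $B$, and*

$$\|z-z'\|\le\kappa(\mu)\|H_\mu(z)-H_\mu(z')\|\qquad\text{for all }z,z'\in U. \tag{4.6}$$

*Proof.* The map $H_\mu:U\to B$ is a local diffeomorphism. It is proper, because $\Omega$ is compact and $U$ is relatively closed in $H_\mu^{-1}(B)$. Hence it is a covering map. As $U$ is connected and $B$ is simply connected, it is a diffeomorphism. The derivative of its inverse is bounded by $\kappa(\mu)$ on the convex set $B$, which gives (4.6). □

Gowda and Sznajder [15] used approximation by injective maps to prove that solution sets are connected. With bounded support we obtain more, because $h_i(x,\mu)-h_i(x)$ is constant on each side of the band $|s_i(x)|\le\mu$.

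**Theorem 4.6.** *Let $\rho$ have bounded support and let Assumption A hold.*

(i) *Each connected component of $\Omega_0$ contains exactly one solution, and $S$ is finite.*

(ii) *Put $N=(n+1)3^n$ and $\theta=1/(7N\sqrt n)$. For $0<\delta\le\mu_0\kappa(\mu_0)/\theta$, define*

$$\tau_0=\mu_0,\qquad\tau_{j+1}=\theta\delta/\kappa(\tau_j),\quad j=0,\dots,n. \tag{4.7}$$

*If $x\in\Omega_0$ and $\|H(x)\|\le\tau_{n+1}$, then $\mathrm{dist}(x,S)<\delta$.*

(iii) *If (4.1) holds with $\kappa(\mu)=K\mu^{-p}$, where $p\ge0$, then there is a constant $C$ such that*

$$\mathrm{dist}(x,S)\le C\,\|H(x)\|^{1/(1+p+\cdots+p^n)}\qquad\text{for all }x\in\Omega. \tag{4.8}$$

*Proof.* Fix $\delta$ as in (ii). Then $\tau_1\le\tau_0$. Since $\kappa$ is nonincreasing, induction gives $\tau_0\ge\tau_1\ge\cdots\ge\tau_{n+1}>0$.

*Step 1. If $D\subset\Omega_0$ is connected and $\|H\|\le2\tau_{n+1}$ on $D$, then any two points of $D$ are less than $\delta$ apart.*

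Suppose that $u,u'\in D$ and $\|u-u'\|\ge\delta$. By connectedness, $D$ contains points at the distances $0,\delta/N,2\delta/N,\dots,\delta$ from $u$. These $N+1$ points are pairwise at least $\delta/N$ apart.

Let $z$ be one of them. The $n+1$ intervals $(\tau_{j+1},\tau_j]$ are disjoint, so one of them contains none of the $n$ numbers $|s_i(z)|$. For this $j$, each index $i$ is of one of three types:

$$s_i(z)>\tau_j,\qquad s_i(z)<-\tau_j,\qquad\text{or}\qquad|s_i(z)|\le\tau_{j+1}.$$

Label $z$ by $j$ and by the types of the $n$ indices. There are at most $N$ labels, so two of our points, $z$ and $z'$, have the same label.

Take $\mu=\tau_j$ for their common $j$. By Lemma 2.1(iii), the numbers $\mu\psi(s_i(z)/\mu)$ and $\mu\psi(s_i(z')/\mu)$ are equal for the first two types. They differ by at most $2\tau_{j+1}$ for the third type. So (2.1) gives

$$\|H_\mu(z)-H_\mu(z')\|\le4\tau_{n+1}+2\sqrt n\,\tau_{j+1}\le6\sqrt n\,\tau_{j+1}.$$

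The set $D$ lies in one component of $H_\mu^{-1}(B)$. Hence (4.6) and (4.7) yield the contradiction

$$\frac\delta N\le\|z-z'\|\le6\sqrt n\,\kappa(\tau_j)\tau_{j+1}=\frac{6\delta}{7N}.$$

*Step 2. If $\|H(x)\|<r<\frac32r_0$, then the component $D$ of $\{z:\|H(z)\|\le r\}$ that contains $x$ also contains a solution.*

Let $\mu\le\mu_0$ be so small that $\|H(x)\|+2c\mu\le r$. By Lemma 4.5, the segment from $H_\mu(x)$ to $0$ is the image under $H_\mu$ of a path starting at $x$. On this path $\|H\|\le\|H_\mu(x)\|+c\mu\le r$, so the path lies in $D$. At its end point $\|H\|\le c\mu$. Since $D$ is compact, the claim follows by letting $\mu\to0$.

*Step 3. Conclusion.*

By Step 2, each component of $\Omega_0$ contains a solution. Let $x^*$ and $x^{**}$ be solutions in the same component. By Lemma 4.5, the segment between $H_\mu(x^*)$ and $H_\mu(x^{**})$ is the image of a path joining them. On this path $\|H\|\le2c\mu$. For small $\mu$, Step 1 gives $\|x^*-x^{**}\|<\delta$. Since $\delta$ can be arbitrarily small, $x^*=x^{**}$. The components of $\Omega_0$ are open and cover the compact set $S$, so $S$ is finite. This proves (i).

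For (ii), choose $r$ with $\|H(x)\|<r<\min\{2\tau_{n+1},\frac32r_0\}$ and apply Step 1 to the set $D$ of Step 2.

In case (iii), (4.7) gives $\tau_{n+1}=c_1\delta^q$, where $q=1+p+\cdots+p^n$ and $c_1>0$ does not depend on $\delta$. If $\|H(x)\|$ is small and positive, apply (ii) with $\delta=(\|H(x)\|/c_1)^{1/q}$. The points of $\Omega$ with larger residual are covered by increasing $C$, since $\Omega$ is bounded. □

**Corollary 4.7.** *Let $\rho$ have bounded support and let Assumption A hold. Every sequence $\{z^k\}$ with $H(z^k)\to0$ and $z^{k+1}-z^k\to0$ converges to a solution.*

*Proof.* The sequence eventually lies in $\Omega$, so its distance to the finite set $S$ tends to zero. As its steps tend to zero, it eventually stays near a single point of $S$. □

The unmodified algorithm of [1] has both properties under Assumption A of that paper, by [1, Theorem 4.4] and the tests [1, (3.3), (3.4)]. So its whole sequence of iterates also converges without hypothesis (c).

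## 5. Examples and Lower Bounds

The following three examples use the triangular density.

**Example 5.1.** *The algorithm of [1] can converge only linearly under (a)–(c).*

Let $\gamma,\rho_2,\sigma_1$ be the parameters of [1, Algorithm 3.1] for $n=1$, so that $0<\gamma<\min\{\frac13,\rho_2\}$. Take $F(x)=(1+\gamma/4)x$. The level sets are bounded, and all smoothed and generalized derivatives of $H$ lie in $[1,1+\gamma/4]$. Thus (a)–(c) hold.

Suppose that the iterate and the smoothing parameter satisfy

$$0<x\le\rho_2/(2\sigma_1),\qquad\mu=\gamma x/2. \tag{5.1}$$

This is an admissible start. We have $H(x)=x$ and $s(x)=-\mu/2$, so $\nabla H_\mu(x)=1+\gamma/32$. The full step $d$ leads to $\lambda x$, where $\lambda=\gamma/(32+\gamma)$. From $-\mu/6\le H_\mu-H\le0$ we obtain

$$|H_\mu(\lambda x)|\le\frac{\gamma x}{12}\le\frac{\rho_2x}{12},\qquad H_\mu(x)\ge\frac{35}{36}x,\qquad\sigma_1d^2\le\frac{\rho_2x}{2}.$$

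Hence the test [1, (3.4)] accepts the step, and [1, (3.5)] sets the next parameter to $\gamma\lambda x/2$. So (5.1) persists, and $x^k=\lambda^kx^0$ for all $k$.

The gap in [1] is the claim that the matrix defined in its formula (3.11) belongs to $\partial_CH(x)$. This can fail when $0<|s_i(x)|<\mu$. The method of [2] imposes a further condition on $\mu$ and is not affected.

**Example 5.2.** *Assumption A implies no error bound of a prescribed form.*

Let $n=1$, and let $F\in C^\infty$ satisfy $F(0)=0$, $F'(x)>0$ for $x\ne0$, and $F(x)\to\infty$ as $x\to\infty$. All level sets of $|H|$ are bounded. The derivative (2.2) is positive for $x\ne0$, and it is at least $\frac12$ at $x=0$. By Theorem 4.4, Algorithm 3.1 reaches the solution $0$, or converges to it Q-quadratically, from every starting point.

Now let $\omega$ be any continuous nondecreasing function with $\omega(0)=0$. We can take $F$ so flat at $0$ that $\omega(F(1/j))\le1/j^2$ for all positive integers $j$. Then no estimate $\mathrm{dist}(x,S)\le C\omega(|H(x)|)$ holds near $0$.

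For the particular function $F(x)=x\exp(-1/x^2)$, hypothesis (c) and all Hölderian error bounds fail. The Newton iteration for $H$ is $x\mapsto x-x^3/(2+x^2)$ for $x>0$, and it converges sublinearly.

**Example 5.3.** *The exponent in (4.8) is sharp for every $n$ and every $p>0$.*

Put $q_1=1$ and $q_{i+1}=1+pq_i$, so that $q_{n+1}=1+p+\cdots+p^n$. Let $\varphi_i(t)=\mathrm{sgn}(t)|t|^{q_i}$ and $\varphi=\varphi_1+\cdots+\varphi_{n+1}$. Then $\varphi$ is a $C^1$ diffeomorphism of $R$. Define

$$t(x)=\varphi^{-1}(x_1+\cdots+x_n),\qquad F_i(x)=x_i-\varphi_i(t(x)),\quad i=1,\dots,n.$$

With $t=t(x)$ we have $h_i(x)=x_i-\varphi_i(t)_+$. Thus $\sum_ih_i(x)$ equals $\varphi_{n+1}(t)$ for $t\ge0$ and $\varphi(t)$ for $t\le0$. It follows that the level sets are bounded and that $S=\{0\}$.

By (2.2), $\nabla H_\mu(x)=\mathrm{Id}-u\mathbf 1^T$, where $\mathbf 1$ is the vector of ones and $u_i=b_i\varphi_i'(t)/\varphi'(t)\in[0,1]$. Its determinant is

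$$\Delta=\frac{\varphi_{n+1}'(t)+\sum_{i=1}^na_i\varphi_i'(t)}{\varphi'(t)}.$$

Let $j$ be the first index in $\{1,\dots,n\}$ with $|\varphi_j(t)|\le\mu/2$, and let $j=n+1$ if there is none. If $j\le n$, then $a_j\ge\frac18$. Moreover $\varphi_1'=1$, and for $j\ge2$ we have $\varphi_j'(t)\ge|\varphi_{j-1}(t)|^p>(\mu/2)^p$. So the numerator of $\Delta$ is at least $\frac18\min\{1,(\mu/2)^p\}$, while the denominator is bounded on $\Omega$. The inverse matrix is $\mathrm{Id}+u\mathbf 1^T/\Delta$. Hence Assumption A holds with $\kappa(\mu)=K\mu^{-p}$ for some $K$.

For $t>0$, the point $x=(\varphi_1(t),\dots,\varphi_n(t))^T+\varphi_{n+1}(t)e_n$ satisfies $\mathrm{dist}(x,S)\ge t$ and $\|H(x)\|=t^{q_{n+1}}$. Letting $t\to0$ shows that (4.8) holds with no larger exponent.

We finally show that bounded support and weak regularity cannot be dropped. By a *method* we mean any deterministic rule that chooses $x^{k+1}$ from $x^0,\dots,x^k$ and from the values and derivatives of all orders of $F$ at these points. Every evaluation point counts as a term of the sequence. A run that stops is continued by repeating its output.

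We call a run *slow* for a set $Z$ if

$$\liminf_{k\to\infty}\ \mathrm{dist}(x^k,Z)^{1/k}>0.$$

A slow run cannot terminate in $Z$. Nor can it converge superlinearly to a point of $Z$, even if its terms are grouped into iterations of bounded length.

The next lemma is a version of the adversary argument for the optimality of bisection; compare [16, 17].

**Lemma 5.4.** *Consider a deterministic rule that chooses real numbers $t_0,t_1,\dots$, each from the values and derivatives of a function $g$ at the preceding ones. There exist $g\in C^\infty(R)$ and $t^*\in[-1,1]$ with the following properties: $g(t)-t$ is bounded, $g(t^*)=g'(t^*)=0$, $g'(t)>0$ for $t\ne t^*$, and*

$$|t_k-t^*|\ge5^{-k-1}\qquad\text{for all }k.$$

*Proof.* We construct nested closed intervals $L_k$ of length $2\cdot5^{-k}$ with $t_0,\dots,t_{k-1}\notin L_k$. We also construct functions $g_k\in C^\infty$ with $g_k=0$ on $L_k$ and $g_k'>0$ elsewhere. Start with $L_0=[-1,1]$ and any such $g_0$ for which $g_0(t)-t$ is bounded.

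Let $t_k$ be the number that the rule chooses from the data of $g_k$ at $t_0,\dots,t_{k-1}$. Divide $L_k$ into five equal parts. The second or the fourth part has distance at least $5^{-k-1}$ from $t_k$. Call it $L_{k+1}$.

Take an open interval $V\supset L_k$ whose closure contains none of $t_0,\dots,t_{k-1}$. Choose $\chi\in C^\infty$ with compact support that vanishes on $L_{k+1}$ and near $t_0,\dots,t_{k-1}$, and satisfies $\chi'>0$ on $V\setminus L_{k+1}$. Put $g_{k+1}=g_k+\varepsilon\chi$. On the compact set $\mathrm{supp}\,\chi\setminus V$, the derivative $g_k'$ is bounded away from zero. So for small $\varepsilon>0$,

$$g_{k+1}'\ge(1-2^{-k-1})g_k'\ \text{ on }R,\qquad\|g_{k+1}-g_k\|_{C^k}\le2^{-k},$$

and $g_{k+1}$ has the required properties.

The functions $g_k$ converge with all derivatives to some $g\in C^\infty$, and $g-g_0$ is bounded. Let $t^*$ be the common point of the intervals $L_k$. Then $g(t^*)=g'(t^*)=0$. Since $\prod_k(1-2^{-k-1})>0$, we have $g'>0$ outside each $L_k$, hence everywhere except at $t^*$. Finally, $g$ and $g_k$ have the same data at $t_0,\dots,t_{k-1}$. So the rule applied to $g$ produces the numbers $t_k$. □

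**Theorem 5.5.** *Let any method be given.*

(i) *Suppose that $\rho$ has unbounded support. There is a strictly monotone $C^\infty$ mapping $F:R^2\to R^2$, with a unique solution, for which Assumption A holds at every starting point outside $S$ and every run from a rational starting point is slow for $S$.*

(ii) *Let $\bar x$ be a solution of NCP$(\bar F)$ that is not weakly regular. There are a ball $U$ around $\bar x$ and a $C^\infty$ mapping $F$ with the following properties. NCP$(F)$ has a solution $x^*\in U$ with the same index sets $I^*,J^*$ as $\bar x$ and with $\nabla F(x^*)=\nabla\bar F(\bar x)$. Every run on NCP$(F)$ from a rational starting point is slow for $S\cap U$.*

*Proof.* Number the rational starting points by $j=0,1,\dots$. Merge their runs into one sequence, placing the $k$th point of run $j$ at position $2^j(2k+1)-1$.

In both parts, $F$ will be built from known functions and from $g(t(x))$, where $t$ is a fixed affine function. The values of $t$ along the merged sequence then form a rule as in Lemma 5.4. We take the function $g$ supplied by that lemma. Run $j$ then satisfies

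$$|t(x^k)-t^*|\ge5^{-2^j(2k+1)}\qquad\text{for all }k.$$

Hence every run is slow for every nonempty subset of the hyperplane $\{x:t(x)=t^*\}$.

(i) Let $t(x)=x_1-2$ and

$$F(x)=\big(g(x_1-2)+x_2,\ \ 4-x_1+x_2\big)^T.$$

This mapping is strictly monotone, because $g$ is strictly increasing. So the solution $(2+t^*,0)^T$ is unique, and it lies in the hyperplane.

We have $F(x)=Mx+O(1)$, where $Mx=(x_1+x_2,\,x_2-x_1)^T$. Since $x^TMx=\|x\|^2$, the positively homogeneous map $\min\{x,Mx\}$ vanishes only at $0$. Therefore all level sets of $\|H\|$ are bounded. By (2.2),

$$\det\nabla H_\mu(x)=a_1+b_1g'(x_1-2)+b_1b_2,$$

and all three terms are nonnegative. If the support of $\rho$ is unbounded above, then $a_1>0$. If it is unbounded below, then $b_1b_2>0$. So Assumption A holds.

(ii) Put $M=\nabla\bar F(\bar x)$, and let $I^*,J^*$ be the index sets of $\bar x$. There is a unit vector $v$ with $v_{I^*}=0$ and $(Mv)_{J^*}=0$.

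Call an index set $A$ admissible if it contains the complement of $I^*$ and is contained in $J^*$. For such a set, $v_A\ne0$ and $M_{AA}v_A=0$, so $M_{AA}$ is singular. Finitely many proper subspaces do not cover $R^n$. Hence there is a vector $u$ with $u_A\notin\mathrm{range}\,M_{AA}$ for every admissible $A$.

Choose the ball $U$ small, and scale $u$ down, so that on $U$

$$x_i>0\ \ (i\notin I^*),\qquad\big(\bar F(\bar x)+M(x-\bar x)\big)_i>2|u_i|\ \ (i\notin J^*).$$

Let $\varepsilon>0$ be less than the radius of $U$, and define

$$t(x)=v^T(x-\bar x)/\varepsilon,\qquad F(x)=\bar F(\bar x)+M(x-\bar x)+\arctan\big(g(t(x))\big)\,u.$$

Then $F_i>0$ on $U$ for $i\notin J^*$. The point $x^*=\bar x+\varepsilon t^*v$ lies in $U$ and is a solution with the index sets $I^*,J^*$. Also $\nabla F(x^*)=M$, because $g'(t^*)=0$.

Let $z\in S\cap U$. The set $A=\{i:z_i>0\}$ is admissible, and $z-\bar x$ vanishes outside $A$. Hence

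$$0=F_A(z)=M_{AA}(z-\bar x)_A+\arctan\big(g(t(z))\big)\,u_A.$$

By the choice of $u$, this forces $g(t(z))=0$, that is, $t(z)=t^*$. So $S\cap U$ lies in the hyperplane. □

Theorems 4.4 and 5.5(i) together settle the question for the Chen–Mangasarian family. Assumption A guarantees superlinear convergence of some deterministic method with a bounded number of evaluations per iteration, in every dimension, if and only if the density has bounded support.
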